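\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{A sharp length bound for the gradient descent akin method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient descent akin method of Chen, Chen and Bletzinger follows the field $-\nabla f/|\nabla f|-\zeta\nabla g/|\nabla g|$ and reaches KKT points in the limit $\zeta\to1^-$. We determine how long its trajectories can be. For semialgebraic problems of bounded complexity, the worst-case length in a domain of diameter $D$ has order $D\min\{R,(1-\zeta)^{-1/2}\}$, where $R$ is the largest ratio of two values of $|\nabla f|$ on one level set of the objective. The upper bound holds in every o-minimal structure. It needs no convexity, constraint qualification or nondegeneracy of the central path, and it covers the logarithmic barrier up to the boundary. The lower bound comes from planar problems on which the trajectory circles many times, although it never leaves the cone neighborhood of the central path.
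\end{abstract}

\section{Introduction}

Chen, Chen and Bletzinger \cite{CCB} treat the problem
\begin{equation}\label{problem}
\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
by following the system
\begin{equation}\label{system}
\frac{dx}{dt}=\s_\zeta(x)=-\frac{\nabla f}{|\nabla f|}-\zeta\frac{\nabla g}{|\nabla g|},\qquad \zeta\in[0,1).
\end{equation}
Here $g$ is the constraint function if $m=1$, or the barrier $\Phi=-\sum_i\log(-g_i)$ in general. Put $\ep=1-\zeta$, and let $\theta$ be the angle between the two gradients. For one constraint, they prove that the trajectory reaches the boundary in time $O(1/\ep)$, at a point where $\cos\theta\le-\zeta$.

Their computations, however, take steps of a fixed Euclidean length along $\s_\zeta/|\s_\zeta|$. For small steps, the cost of such a run is governed by the length of the trajectory and not by its duration. The time estimate gives length $O(1/\ep)$. We ask whether the length really grows as $\zeta\to1^-$, and which feature of the problem decides this.

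\subsection{Main results}

We fix an o-minimal structure on the real field \cite{DM} and a definable family of triples $(U,f,g)$. Two examples are a single triple of globally subanalytic data, and all semialgebraic triples in $n$ variables described by a bounded number of polynomials of bounded degree. We assume:

\medskip
\noindent(B1) $U\subset\R^n$ is open and bounded, with diameter $D$, and $f,g\in C^1(U)$;

\noindent(B2) $\nabla f\ne0$ in $U$.

\medskip
\noindent Nothing is assumed on $\partial U$. Where $\nabla g=0$, the second term in \eqref{system} is read as zero. Up to a change of time, this is the safeguard used in \cite{CCB}. A \emph{trajectory} is a locally absolutely continuous curve in $U$ that satisfies \eqref{system} almost everywhere. Define
\[
R=\sup\left\{\frac{|\nabla f(x)|}{|\nabla f(y)|}:\ x,y\in U,\ f(x)=f(y)\right\}\in[1,\infty].
\]
Like the trajectories, $R$ is unchanged when $f$ is composed with a function of positive derivative. We prove that every trajectory satisfies
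\begin{equation}\label{law}
\text{length}\ \le\ C\,D\,\min\{R,\ (1-\zeta)^{-1/2}\},
\end{equation}
where $C$ depends only on the family (Theorem \ref{upper}). We also prove that \eqref{law} is sharp, up to the constant, for every combination of $R$ and $\zeta$, already in the plane (Theorem \ref{lower}). If $R=\infty$, the length can grow like $\ep^{-\alpha}$ on a single semialgebraic problem, for any given $\alpha<1/2$ (Theorem \ref{fixed}).

The assumptions of \cite{CCB} are that $f$ is coercive (A1), that $\nabla f$ (A2) and the $\nabla g_i$ (A3) do not vanish on the feasible set, and that the data are $C^2$ (A4). They imply $R<\infty$ on the region that the trajectory visits. For analytic or definable problems satisfying them, the length is therefore bounded independently of $\zeta$. For a linear objective, $R=1$, and no condition number enters at all.

\subsection{Organization of paper}

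Section \ref{related} discusses earlier work. Section \ref{derive} rewrites the system with the objective level as time, and section \ref{intuition} describes the mechanism informally. The upper bound is proved in section \ref{global} and the lower bounds in section \ref{sharp}. Section \ref{multiple} applies the bound to problem \eqref{problem}, and section \ref{conclusion} concludes.

\section{Related works}\label{related}

\subsection{The gradient descent akin method}

The analysis in \cite{CCB} consists of global estimates on time and a linearization at nondegenerate points of the central path. The method is developed further in \cite{thesis,CBGY}. We know of no earlier length bound for it that is uniform in $\zeta$.

\subsection{Length of descent curves}

For $\zeta=0$, finite length is due to {\L}ojasiewicz \cite{Lo} for analytic functions and to Kurdyka \cite{Ku} for definable ones. D'Acunto and Kurdyka \cite{DK} bound the length for polynomials in terms of degree and dimension. These arguments extend to curves that make a uniformly acute angle with $-\nabla f$ \cite{AMA}. For \eqref{system}, the cosine of that angle is at least $\sqrt{1-\zeta^2}$, so the term $\ep^{-1/2}$ in \eqref{law} is a consequence of known ideas. The new statements are the term $R$ and the lower bounds. The latter show that a bound in terms of complexity alone, as in \cite{DK}, does not hold uniformly in $\zeta$.

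Our Lemma \ref{selection} is the talweg argument of \cite{Ku,DK}, which Daniilidis and Drusvyatskiy \cite{DD} also use for sweeping processes. It cannot be applied directly to $g$, because $g$ may rise and fall along a trajectory. The main work is to control the rises.

\subsection{Singular limits and central paths}

The limit $\zeta\to1^-$ resembles the vanishing-viscosity limit of a time-dependent gradient flow. There, compactness is obtained from conditions on the critical set by Agostiniani and Rossi \cite{AR} and by Agostiniani, Rossi and Savar\'e \cite{ARS}. We impose no such condition and bound the length itself. Some tameness is to be expected in any such bound, since central paths of general convex barriers need not converge \cite{BP}. Our examples work like the ratchets with position-dependent friction known in physics \cite{Re}, from which we borrow the name.

\section{Deriving the level set form of the system}\label{derive}

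Put $\tau=-f$ and
\[
a=|\nabla f|,\quad u=\frac{\nabla f}{a},\quad T=\nabla g-(\nabla g\cdot u)u,\quad \beta=|T|,\quad \lambda=-\frac{\nabla g\cdot u}{a}.
\]
Thus $T$ is the gradient of $g$ along the level set of $f$. If a curve $c$ is parametrized by $\tau$, then
\begin{equation}\label{lift}
c'=-\frac ua+w,\qquad w\perp u,\qquad (g\circ c)'=\lambda+T\cdot w.
\end{equation}

Along a trajectory, $d\tau/dt\ge a\ep>0$. We may therefore use $\tau$ as the parameter, and the trajectory is locally Lipschitz in it. Dividing \eqref{system} by $d\tau/dt=a(1+\zeta\cos\theta)$ gives
\begin{equation}\label{level}
\frac{dx}{d\tau}=-\frac ua-k\,\frac T\beta,\qquad k=\frac{\zeta\sin\theta}{a(1+\zeta\cos\theta)}.
\end{equation}
Where $\beta=0$, we set $k=0$ and omit the last term. The slope of $g$ along the trajectory is
\begin{equation}\label{slope}
\sigma=\frac{dg}{d\tau}=\lambda-k\beta=-\frac{|\nabla g|(\zeta+\cos\theta)}{a(1+\zeta\cos\theta)},
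\end{equation}
with $\sigma=0$ where $\nabla g=0$. We regard $k$ and $\sigma$ as functions on $U$. The identity $(1+\zeta\cos\theta)^2=(1-\zeta^2)\sin^2\theta+(\zeta+\cos\theta)^2$ shows that
\begin{equation}\label{angle}
ak\le\ep^{-1/2}.
\end{equation}

\section{Preliminary observations and intuition}\label{intuition}

This section is not used in the proofs. Close to the central path, \eqref{level} gives $k\approx\beta/(\ep\lambda a^2)$. Inside a level set of $f$, the point thus descends $g$ with a mobility proportional to $|\nabla f|^{-2}$.

Suppose that the level set is a circle, and that $g$ is a sawtooth on it, with a long ramp and a short wall. The sawtooth moves as the level changes. If the mobility is uniform, the point slides down the ramp and is then pushed along at the foot of the wall. If the mobility is much smaller on the wall, the wall can pass underneath the point. The point then finds itself at the top of the ramp and goes around again. Lemma \ref{compare} limits the height that can be regained in this way. Section \ref{sharp} builds the ratchet.

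\section{Global length bound for definable problems}\label{global}

A translation and a dilation preserve $R$ and the orbits of \eqref{system}. After enlarging the family, we may assume that $U$ lies in the unit ball.

We use definable choice, $C^1$ cell decomposition and the monotonicity theorem, all in their versions with parameters \cite{DM}. Every set and function constructed below, other than those involving a trajectory, depends definably on the problem, on $\zeta$ and on any auxiliary real parameter. The number of cells or intervals of monotonicity is therefore bounded uniformly. The letter $C$ denotes constants that depend only on the family.

\begin{lemma}\label{selection}
Let $X\subset U$, $\pi:X\to\R$ and $h:X\to[0,\infty]$ be definable. Let $\psi$ be a definable $C^1$ function near $X$ with $|\psi|\le2n$. Suppose that
\[
h(c(s))\le|c'(s)|+|(\psi\circ c)'(s)|
\]
for every $C^1$ curve $c$ in $X$ with $\pi(c(s))=s$. Let $H(s)$ be the supremum of $h$ on $\pi^{-1}(s)$, or $0$ if this set is empty. Then $\int_\R H\le C$, and $H$ is finite outside a finite set.
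\end{lemma}

\begin{proof}
For $\ell>0$, choose definably $c(s)\in\pi^{-1}(s)$ with $h(c(s))\ge\frac12\min\{H(s),\ell\}$. Apart from finitely many points, $\pi(X)$ is a union of at most $C$ intervals on which $\psi\circ c$ and the coordinates of $c$ are $C^1$ and monotone. These functions are bounded by $2n$, so $\int\min\{H,\ell\}\le C$, independently of $\ell$. Let $\ell\to\infty$. The set $\{H=\infty\}$ is definable and null, hence finite.
\end{proof}

Consider the map $\Pi=(-f,g):U\to\R^2$, with coordinates $(\tau,\gamma)$ in the plane. Its level sets are called \emph{fibers}. Functions of $(\tau,\gamma)$ are regarded as functions on $U$ through $\Pi$. The next lemma provides a reference slope $\sigma_0$ that is common to all points of a fiber.

\begin{lemma}\label{reference}
Apart from finitely many vertical lines, $\Pi(U)$ is a disjoint union of at most $C$ cells. Each is an open band or the graph of a $C^1$ function $\gamma=\Gamma(\tau)$ over an open interval. They can be chosen with the following properties.

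(i) Each band carries a definable $C^1$ function $\chi$ such that $|\chi|\le2n$, $\chi_\gamma>0$, and $\chi_\gamma\beta\ge1$ at all points of $U$ above the band.

(ii) Put $\sigma_0=-\chi_\tau/\chi_\gamma$ on bands and $\sigma_0=\Gamma'$ on graphs. There is a definable function $M(\tau)\ge0$ with $\int M\le C$ such that, outside finitely many levels of $f$,
\begin{equation}\label{M}
M<\infty,\qquad \frac1a\le M,\qquad |\lambda-\sigma_0|\le M\beta.
\end{equation}
\end{lemma}

\begin{proof}
(i) Let $H(\tau,\gamma)$ be the supremum of $1/\beta$ on the fiber. A curve $c$ that lies in a level set of $f$ and is parametrized by $g$ satisfies
\begin{equation}\label{talweg}
1=T\cdot c'\le\beta|c'|.
\end{equation}
By Lemma \ref{selection} with $\pi=g$ and $\psi=0$, the set $\{H=\infty\}$ has finite vertical sections. It therefore has empty interior. On the rest of $\Pi(U)$, choose definably a point $P(\tau,\gamma)$ of the fiber with $1/\beta(P)\ge H/2$.

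Take a $C^1$ cell decomposition of $\Pi(U)$ such that, on each open cell, $H$ is finite, $P$ is $C^1$, and each $\partial_\gamma P_i$ has a constant sign $e_i\in\{-1,0,1\}$. Put $\chi=2\sum_ie_iP_i$. By \eqref{talweg},
\[
\chi_\gamma\ge2|\partial_\gamma P|\ge2/\beta(P)\ge H>0.
\]

(ii) Let $X$ be the preimage of one cell. Let $h(x)$ be the least $\mu\ge0$ with $|\lambda-\sigma_0|\le\mu\beta$ at $x$, or $\infty$ if there is none. Consider a curve $c$ in $X$ parametrized by $\tau$.

Above a graph, \eqref{lift} gives $\sigma_0=\lambda+T\cdot w$, so $h(c)\le|c'|$. Above a band, put $\psi=\chi\circ\Pi$. Then $(\psi\circ c)'=\chi_\gamma(\lambda-\sigma_0+T\cdot w)$, and (i) gives $h(c)\le|c'|+|(\psi\circ c)'|$. In both cases Lemma \ref{selection} applies with $\pi=-f$. By \eqref{lift}, it also applies to $h=1/a$ on $U$. Let $M$ be the sum of the resulting functions $H$.
\end{proof}

From now on we discard the exceptional levels. If $R<\infty$, we call a point \emph{fast} when $k\ge6RM$. The following comparison uses the particular form of $\s_\zeta$, and it is where the hypothesis on $|\nabla f|$ enters.

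\begin{lemma}\label{compare}
Let $x$ and $y$ lie in the same fiber above a band, and let $y$ be fast. Then
\[
\sigma(x)-\sigma_0\le RM\beta(y).
\]
\end{lemma}

\begin{proof}
Write $\delta=\pi-\theta$. We first work at $y$. By \eqref{M}, $ak\ge6RaM\ge6$. In particular $\zeta>0$, and we put $\kappa=\ep/\zeta$. Since $\cos\theta\ge0$ would give $ak\le1$, we have $0<\delta<\pi/2$, $\lambda>0$ and $\beta=a\lambda\tan\delta$.

The formula $ak=\zeta\sin\delta/(1-\zeta\cos\delta)$ gives $ak\le\kappa^{-1}\tan\delta$ and $ak\le\cot(\delta/2)$. As $ak\ge6$, it follows that
\[
\kappa\,ak\le\tan\delta\le\frac3{ak}.
\]
Hence $M\beta\le3\lambda M/k\le\lambda/2$, and \eqref{M} gives $0<\sigma_0\le\frac32\lambda$. The same two inequalities yield $\kappa(ak)^2\le3$ and $\beta\ge\frac23\sigma_0\kappa a^2k$. Therefore
\begin{equation}\label{aty}
\kappa\le\frac1{12},\qquad \kappa R^2a(y)^2M^2\le\frac1{12},\qquad \beta(y)\ge4R\kappa\,a(y)^2M\sigma_0.
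\end{equation}

We now work at $x$, and may assume $\sigma>\sigma_0$. Then $\lambda-k\beta>\sigma_0\ge\lambda-M\beta$, so $k<M$. Also $\sigma>0$, so \eqref{slope} gives $\cos\delta>\zeta$ and $\lambda>0$. Consequently
\[
\tan\delta\le\frac{\sin\delta}\zeta=\frac{ak(1-\zeta\cos\delta)}{\zeta^2}\le\frac{1-\zeta^2}{\zeta^2}\,aM=\kappa(2+\kappa)aM\le3\kappa aM.
\]
Since $a(x)\le Ra(y)$, we obtain from \eqref{aty}
\[
M\beta=Ma\lambda\tan\delta\le3\kappa R^2a(y)^2M^2\lambda\le\lambda/4.
\]
Thus $\lambda\le\frac43\sigma_0$ by \eqref{M}, and
\[
\sigma-\sigma_0\le\lambda-\sigma_0\le M\beta\le4\kappa R^2a(y)^2M^2\sigma_0\le RM\beta(y).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
For every definable family satisfying (B1) and (B2), there is a constant $C$ such that \eqref{law} holds for all members of the family, all $\zeta\in[0,1)$ and all trajectories.
\end{theorem}

\begin{proof}
It suffices to consider a compact piece $x(\tau)$ of a trajectory. Let $J$ be the interior of its parameter interval, and put $\gamma(\tau)=g(x(\tau))$. By \eqref{level} and \eqref{M}, the length is at most $\int_J(M+k)$. By \eqref{angle}, $k\le\ep^{-1/2}M$, which gives the bound $C\ep^{-1/2}$. It remains to show that $\int_Jk\le CR$ when $R<\infty$. We treat the cells of Lemma \ref{reference} one at a time.

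\emph{Graphs.} At almost every $\tau$ with $\gamma(\tau)=\Gamma(\tau)$, the two derivatives agree. There $k\beta=\lambda-\sigma_0\le M\beta$. Since $k=0$ when $\beta=0$, we get $k\le M$.

\emph{Bands.} Let $B$ be a band. Consider the open set $E=\{\tau\in J:(\tau,\gamma(\tau))\in B\}$ and the function $z(\tau)=\chi(\tau,\gamma(\tau))$ on it. This function is locally Lipschitz, and $z'=\chi_\gamma(\sigma-\sigma_0)$ almost everywhere.

Let $\beta_*(\tau,\gamma)$ be the infimum of $\beta$ over the fast points of the fiber. Define a weight on $B$ by
\[
\rho=\frac1{\chi_\gamma\beta_*},
\]
with $\rho=0$ if the fiber has no fast point. It is definable, and $0\le\rho\le1$ by Lemma \ref{reference}(i). Lemma \ref{compare} gives $\rho z'\le RM$. If $x(\tau)$ is itself fast, then $\sigma-\sigma_0\le-(k-M)\beta\le-(k-M)\beta_*$, so $\rho z'\le-(k-M)$. In terms of positive and negative parts, we have almost everywhere on $E$
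\begin{equation}\label{parts}
(\rho z')_+\le RM,\qquad k\le6RM+(\rho z')_-.
\end{equation}
We claim that
\begin{equation}\label{balance}
\int_E(\rho z')_-\le\int_E(\rho z')_++C.
\end{equation}

Fix $\eta\in[-2n,2n]$. Since $\chi_\gamma>0$, the set $\{\chi=\eta\}\subset B$ is the graph of a continuous function $\gamma_\eta$ on an open definable subset of $\R$. Split that subset into at most $C$ points and open intervals $I$, such that $\rho(\tau,\gamma_\eta(\tau))$ is monotone on each $I$.

Because $z$ is locally Lipschitz, almost every $\eta$ has the property that $z'$ exists and is nonzero at every solution of $z(\tau)=\eta$. For such $\eta$, the solutions in $I\cap J$ are the zeros of the continuous function $\gamma-\gamma_\eta$. Each zero is isolated and is a sign change in the direction given by $z'$. So there are finitely many in each compact subinterval, and the signs of $z'$ at them alternate. An alternating sum of a finite monotone sequence in $[0,1]$ has absolute value at most one. Exhausting each $I\cap J$ by compact subintervals, and counting at most one for each splitting point, we get
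\[
\sum_{z(\tau)=\eta,\ z'(\tau)<0}\rho\ \le\sum_{z(\tau)=\eta,\ z'(\tau)>0}\rho\ +\ C.
\]
Now integrate over $\eta\in[-2n,2n]$. The area formula $\int_E\phi|z'|\,d\tau=\int\sum_{z(\tau)=\eta}\phi(\tau)\,d\eta$, valid for measurable $\phi\ge0$, gives \eqref{balance}.

By \eqref{parts} and \eqref{balance}, $\int_Ek\le7R\int M+C\le CR$. Summing over the cells finishes the proof.
\end{proof}

\section{Sharpness: planar ratchets}\label{sharp}

We use polar coordinates $(r,\varphi)$ with unit vectors $e_r,e_\varphi$. Suppose that $\nabla f$ and $-\nabla g$ are positive multiples of $e_r-pe_\varphi$ and $e_r-qe_\varphi$, respectively. The angular component of $\s_\zeta$ is then
\[
\omega=S(p)-\zeta S(q),\qquad S(p)=\frac p{\sqrt{1+p^2}}.
\]
Where $\omega>0$, the trajectory turns counterclockwise and
\begin{equation}\label{drop}
\frac{df}{d\varphi}=-r|\nabla f|\,Q,\qquad Q=\frac{1+\zeta\cos\theta}\omega.
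\end{equation}
We shall make $\omega$ positive all around the circle, while keeping the decrease of $f$ in one turn small.

\begin{lemma}\label{turn}
Let $0<\ep\le1/48$ and $\Delta=p-q$. Suppose that
\[
\text{(a)}\ \ p\ge1\ \text{ and }\ q-p\le\ep p^3/4,\qquad\text{or}\qquad\text{(b)}\ \ |p|\le1\ \text{ and }\ \Delta\ge48\ep.
\]
Then $\omega>0$ and $Q\le9$. If (b) holds and $\Delta\le1$, then also $Q\le48(\Delta+\ep/\Delta)$.
\end{lemma}

\begin{proof}
With $\delta=|\arctan p-\arctan q|$, we have
\[
\omega=\ep S(p)+\zeta(S(p)-S(q)),\qquad 1+\zeta\cos\theta=\ep+\zeta(1-\cos\delta).
\]
In case (a), $S(p)\ge1/2$ and $S(q)-S(p)\le(q-p)_+/p^3\le\ep/4$. So $\omega\ge\ep/4$. In case (b), the bound $S'\ge1/12$ on $[-2,1]$ gives
\[
\omega\ge\tfrac1{24}\min\{\Delta,1\}-\ep\ge\tfrac1{48}\min\{\Delta,1\}\ge\ep.
\]

The mean of the two arctangents has absolute value at most $\pi/2-\delta/2$. Therefore $|S(p)-S(q)|\ge2\sin^2(\delta/2)=1-\cos\delta$. If $q\le p$, this gives $1+\zeta\cos\theta\le2\ep+\omega\le9\omega$. If $q>p$, we are in case (a), and $1+\zeta\cos\theta\le5\ep/4\le5\omega$. The last assertion follows from $\delta\le\Delta$ and $\omega\ge\Delta/48$.
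\end{proof}

Next we fix a sawtooth. Let $\Lambda(\xi)=(15\xi-10\xi^3+3\xi^5)/8$ for $|\xi|\le1$, and $\Lambda(\xi)=\operatorname{sign}\xi$ otherwise. This function is odd and $C^2$, with $\Lambda'=\frac{15}8(1-\xi^2)^2$ on $[-1,1]$. For $0<w\le1/4$, put $y=\sin(\varphi/2)$ and
\[
W_w(\varphi)=\Lambda(y/w)\cos(\varphi/2)-\tfrac14\sin\varphi.
\]
Then $W_w$ is $2\pi$-periodic, $C^2$, and semialgebraic in $(w,\cos\varphi,\sin\varphi)$. It satisfies $|W_w|\le5/4$. Its derivative is
\[
W_w'=\frac{1-y^2}{2w}\Lambda'(y/w)-\frac y2\Lambda(y/w)-\frac{1-2y^2}4,
\]
which equals $-\frac14-\frac12|y|(1-|y|)$ for $|y|\ge w$. Hence
\begin{equation}\label{saw}
\begin{gathered}
-\tfrac38\le W_w'\le\tfrac1w\ \text{ everywhere},\\
W_w'\le-\tfrac14\ \text{ if }|y|\ge w,\qquad W_w'\ge\tfrac1{4w}\ \text{ if }|y|\le\tfrac w2.
\end{gathered}
\end{equation}
We call $\{|y|\le w\}$ the \emph{wall}, its complement the \emph{ramp}, and $\{|y|\le w/2\}$ the \emph{core}.

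\begin{theorem}\label{lower}
There are a constant $c>0$ and a semialgebraic family of planar problems, each with one constraint and satisfying (A1)--(A4), with the following property. For every $R_0\ge1$ and $\zeta\in[0,1)$, some member, restricted to a strictly feasible sublevel set $U$, has $R\le R_0$ and a trajectory of length at least
\[
c\,D\min\{R_0,(1-\zeta)^{-1/2}\}.
\]
\end{theorem}

\begin{proof}
The problems have the form
\[
f=(rF(\varphi))^3,\qquad g=1-(rG(\varphi))^3,\qquad U=\{g<0,\ rF<5\},
\]
where $F$ and $G$ are $C^2$ with values in $[0.9,1.1]$. They satisfy (A1)--(A4), and $D\le12$. Start at any point with $rF=4$. The objective decreases at a rate bounded away from zero, so the trajectory reaches $g=0$. There $rF\le2$.

Put $N=\min\{R_0/12,\ep^{-1/2}\}$. If $N$ is below a large absolute constant, take $F=G=1$. Then $R=1$ and the trajectory has length $3$, which suffices. Otherwise put
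\[
w=N^{-2},\qquad \eta=2^{-13}\ep N,\qquad F=1-\frac{W_w}N,\qquad G=F\,(1-\eta W_{w/2}).
\]
Note that $\eta\le1/N$. We have
\[
p=\frac{W_w'}{N-W_w},\qquad q=p+\frac{\eta W_{w/2}'}{1-\eta W_{w/2}}.
\]
By \eqref{saw},
\begin{equation}\label{pbounds}
-\tfrac1N\le p\le2N,\qquad |p|\le\tfrac1N\ \text{ on the ramp},\qquad p\ge\tfrac N8\ \text{ on the core}.
\end{equation}
Thus $|\nabla(rF)|=F\sqrt{1+p^2}\in[\frac12,6N]$, and $R\le12N\le R_0$.

On the core, $q-p\le4\eta N^2=2^{-11}\ep N^3\le\ep p^3/4$, so condition (a) of Lemma \ref{turn} holds. Outside the core, $\eta/8\le\Delta\le\eta$. As $\eta/8\ge48\ep$ for large $N$, condition (a) holds there if $p\ge1$, and (b) holds otherwise. So $\omega>0$ and $Q\le9$ everywhere. On the ramp, $Q\le48(\eta+8\ep/\eta)=O(1/N)$.

Applying \eqref{drop} to $rF$ in place of $f$ gives
\[
\frac d{d\varphi}\log(rF)=-\sqrt{1+p^2}\;Q.
\]
The right side is $O(N)$ on the wall, whose angular width is $O(N^{-2})$. It is $O(1/N)$ on the ramp. So $\log(rF)$ decreases by $O(1/N)$ in each turn, with an absolute constant. Its total decrease is at least $\log2$. The trajectory therefore makes at least $c'N$ turns, for an absolute $c'>0$, and each has length at least $\pi$.
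\end{proof}

\begin{remark}
In this example $\delta\le\eta$ outside the core. On the core, $p,q\ge N/9$ and $|q-p|\le4\eta N^2$, so $\delta\le324\eta$. In both cases $\delta<\sqrt\ep$, and hence $\cos\theta<-\zeta$. The whole trajectory lies in the cone neighborhood $\Theta_\zeta$ of \cite{CCB}, and $g$ increases along it. The centrality test $\cos\theta<-\zeta$ thus gives no warning of the detour.
\end{remark}

The problem in Theorem \ref{lower} depends on $\zeta$. By letting the teeth shrink toward the boundary, we obtain one problem that serves for all $\zeta$ near $1$.

\begin{theorem}\label{fixed}
For every $\alpha<1/2$ there are a semialgebraic triple $(U,f,g)$ in the plane satisfying (B1) and (B2), a point $x_0\in U$, and $c>0$, such that the trajectory from $x_0$ has length at least $c(1-\zeta)^{-\alpha}$ for all $\zeta$ close to $1$.
\end{theorem}

\begin{proof}
Fix an integer $\nu\ge2$ with $\frac12-\frac1{2\nu}\ge\alpha$. Constants may depend on $\nu$. Put $h=r-1$, $N=h^{-\nu}$, $w=N^{-2}$ and $c_0=2^{-14}$. On the annulus $U=\{0<h<h_0\}$, with $h_0$ small, let
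\[
f=h-h^\nu W_w,\qquad g=-f-c_0h^\nu(2-W_{w/2}).
\]
Since $w\,\partial_wW_w$ is bounded, both $A=\partial_hf$ and $B=-\partial_hg$ are $1+O(h^{\nu-1})$. Outside the core, $W_{w/2}$ is locally independent of $h$, so $B\ge A$ there. We have
\[
p=\frac{W_w'}{NrA},\qquad q=\frac AB\,p+\frac{c_0W_{w/2}'}{NrB},
\]
and \eqref{pbounds} holds again.

Outside the core, $(A/B-1)p\le(1-A/B)/N=o(1/N)$ as $h\to0$. Hence $\Delta\ge c_0/(16N)$ there, if $h_0$ is small. On the ramp, also $\Delta\le1/N$. On the core, $q-p\le(4c_0+o(1))N\le2^{-11}N$.

Let $h_\ep=\ep^{1/(2\nu)}$, and consider the ring $h_\ep/4\le h\le h_\ep$. In it, $\ep^{-1/2}\le N\le4^\nu\ep^{-1/2}$. On the core, $\ep p^3/4\ge2^{-11}\ep N^3\ge2^{-11}N$. Outside the core, $\Delta\ge48\ep$ once $\ep$ is small. So Lemma \ref{turn} applies throughout the ring, and it gives $Q=O(\sqrt\ep)$ on the ramp.

The wall lies in the sector $|y|\le\ep$, and $|\nabla f|=A\sqrt{1+p^2}$ is $O(\ep^{-1/2})$ on it. On the ramp, $|\nabla f|=O(1)$. By \eqref{drop}, one turn in the ring lowers $f$ by $O(\sqrt\ep)$.

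Take $x_0$ with $h=h_0/2$. For small $h_0$ we have $\frac34\le f/h\le\frac43$, and $f$ decreases at rate at least $\ep/2$. So the trajectory stays in $U$ until $f$ tends to zero. It crosses all levels between $2h_\ep/3$ and $h_\ep/3$, and these lie in the ring. This takes at least a constant multiple of $h_\ep/\sqrt\ep\ge\ep^{-\alpha}$ turns.
\end{proof}

\begin{remark}
Replacing $f$ by $f^K$ and $g$ by $-(-g)^K$ does not change the trajectories. For large $K$ the new functions are $C^2$ on $\overline U$, and $\nabla f$ vanishes only on the inner circle. So the uniform bound can fail when the critical points of $f$ are confined to the boundary.
\end{remark}

\section{Consequences for one and for multiple constraints}\label{multiple}

\begin{corollary}\label{barrier}
Consider \eqref{system} with $g=\Phi$ on the strictly feasible set of \eqref{problem}.

(i) Let the data be real-analytic, or $C^1$ and definable, and assume (A1) and (A2). The trajectories from a strictly feasible point $x_0$ have length bounded independently of $\zeta\in[0,1)$.

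(ii) Let $f$ be linear and nonconstant, and let the $g_i$ be polynomials of degree at most $d$. If the strictly feasible set has diameter $D<\infty$, every trajectory has length at most $C(n,m,d)\,D$.

Both statements also hold for $m=1$ and $g=g_1$.
\end{corollary}

\begin{proof}
The function $-e^{-\Phi}=-\prod_i(-g_i)$ has the same normalized gradient as $\Phi$, so we may use it as $g$. For (i), take $U=\{g_i<0\text{ for all }i,\ f<f(x_0)+1\}$. Its closure is compact by (A1) and contains no critical point of $f$ by (A2). Thus $R<\infty$. Analytic data restricted to a ball are definable in $\R_{\rm an}$. For (ii), the problems form one semialgebraic family and $R=1$. Theorem \ref{upper} applies in both cases.
\end{proof}

\begin{remark}
A polynomial problem with bounded feasible set can be rewritten as the minimization of a new variable $z$ under the added constraints $f(x)\le z\le z_0$. The method then follows a different trajectory, to which (ii) applies. The dependence on $R$ is thus removed by passing to the epigraph, with $D$ now the diameter of the lifted feasible set.
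\end{remark}

The length bound also describes the limit $\zeta\to1^-$ for the nonlinear system, without a nondegeneracy assumption. Let $Z=\{\s_1=0\}$ be the set on which the normalized central path condition of \cite{CCB} holds.

\begin{corollary}
Let $m=1$ and $g=g_1$. Assume (A1)--(A4), with analytic or definable data. Follow the trajectory from a strictly feasible $x_0$ to its first boundary point.

(i) For $\zeta\ge1/2$ and $\eta>0$, the total time during which $|\s_1|\ge\eta$ is at most $C/\eta$, with $C$ independent of $\zeta$ and $\eta$.

(ii) Every sequence $\zeta_j\to1^-$ has a subsequence along which the trajectories, parametrized by arc length and extended as constants, converge uniformly. The limit is a curve of finite length from $x_0$ to a KKT point. Outside $Z$, it consists of arcs of orbits of $\s_1$.
\end{corollary}

\begin{proof}
The identity $|\s_\zeta|^2=\ep^2+\zeta|\s_1|^2$ and Corollary \ref{barrier} give $\int|\s_1|\,dt\le C$, which proves (i). For (ii), the lengths are bounded, so the Arzel\`a--Ascoli theorem applies. On compact sets disjoint from $Z$, the fields $\s_\zeta/|\s_\zeta|$ converge uniformly to $\s_1/|\s_1|$. Finally, the first boundary point exists and satisfies $\cos\theta\le-\zeta$ \cite[Theorems 1 and 5]{CCB}. The limiting endpoint therefore lies in $Z\cap\{g=0\}$, and is a KKT point.
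\end{proof}

\section{Conclusion}\label{conclusion}

For semialgebraic problems of bounded complexity, the worst-case length of a gradient descent akin trajectory has order $D\min\{R,(1-\zeta)^{-1/2}\}$. Beyond their complexity, the constraints do not affect this bound. What matters is how much $|\nabla f|$ varies along the level sets of the objective.

Our results concern the continuous trajectory. They do not estimate how the constant grows with dimension and degree, or how small a step is needed to follow the curve. The ratchets are nonconvex, and we do not know whether the factor $R$ can be removed when both $f$ and $g$ are convex.

\end{document}
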